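\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}

\title{The information lost by the isotonic estimate\\ of a monotone hazard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth estimates of a monotone hazard are often computed from the isotonic least
squares estimate alone. We study how much information this first step destroys.
The hazard lies in a H\"older ball of order $s>1$ on a compact interval, it is
bounded away from zero together with its derivative, and the data are censored at
the right endpoint. Up to logarithmic factors, the Le Cam deficiency of the estimate
is $n^{-(2s-3)/6}$ for $3/2\le s\le2$ and $n^{-(8s-11)/(12s+6)}$ for $2\le s\le5/2$.
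The second rate holds for all $s\ge2$ if the hazard and its derivative are prescribed
at the endpoints. Posterior distributions suffer more. For the worst prior, the
expected total variation distance between the posteriors given the estimate and given
the data is $n^{-(4s-7)/(12s+6)}$ for $s\ge7/4$, again up to logarithmic factors, and
it stays away from zero for $s\le7/4$. Under the same conditions on a density, the
results also hold for Grenander's estimator.
\end{abstract}

\section{Introduction}

A component that ages has an increasing hazard rate. Such a hazard can be estimated
without choosing a bandwidth, by taking the slope of the greatest convex minorant of
the empirical cumulative hazard function. The result is a step function. If the hazard
has a positive derivative and the sample size is $n$, its steps have length of order
$n^{-1/3}$.

For many purposes a step function is not enough. Groeneboom and Jongbloed \cite{GJ11}
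need smooth estimates of the hazard and its derivative to calibrate a bootstrap test.
They first correct the isotonic estimate at the boundary, using a penalty of the type
introduced in \cite{WS93}, for which they find the optimal order $n^{-2/3}$. They then
smooth the corrected estimate, by a kernel or by a roughness penalty, without returning
to the data. Related two-step methods are studied in \cite{Mammen91,LM16}.

The usual justification is a theorem of Kiefer--Wolfowitz type \cite{KW76,DL14}: the
convex minorant is within $O_P((\log n/n)^{2/3})$ of the empirical function. It follows
that kernel estimates are unaffected to first order. Plug-in estimates of several
classes of functionals are also known to be efficient \cite{Soehl15,MS18}. These
results concern particular procedures. They do not say how much can be lost, over all
procedures, once the data have been replaced by the step function.

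There are two natural ways to measure this loss. The \emph{deficiency} of Le Cam
\cite{LeCam64} is the accuracy with which a sample having the correct law can be
simulated from the estimate. It bounds the increase in risk in every decision problem
with loss in $[0,1]$. The \emph{insufficiency} \cite{LeCam74} asks for more: the
simulated sample must also reproduce the estimate from which it was made. It controls
the effect of the reduction on posterior distributions. We know of no published rates
for either quantity for isotonic estimates.

We consider hazards in a H\"older ball of order $s>1$ on an interval $[0,a]$, with the
hazard and its derivative bounded away from zero, and data censored at $a$. We determine
the insufficiency for every $s$ and the deficiency for $s\le5/2$, up to logarithmic
factors. The deficiency is determined for every $s$ when the boundary values of the
hazard and its derivative are prescribed. The two measures behave very differently. For
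$s=2$ the deficiency is $n^{-1/6+o(1)}$ and the insufficiency is $n^{-1/30+o(1)}$. For
$3/2<s\le7/4$ the estimate asymptotically preserves all bounded risks, but it does not
preserve all posteriors.

Several ideas come from earlier work. The conditional independence of the excursions
from a convex minorant is familiar from \cite{Gr83}. The gap between deficiency and
insufficiency is discussed in \cite{LeCam74,Pollard11}. A similar gap, between enlarging
a sample and learning its law, appears in \cite{Mammen86,AGHSV}. Markov kernels obtained
from unbiased estimates of a target density are used in \cite{LBP24}. Lower bounds for
deficiencies that accumulate small losses over many coordinates occur in
\cite{RSH18,AGHSV}. Our main construction is a left-to-right reconstruction of the
sample, in which each new piece is paid for by forgetting part of the preceding pieces.
It needs no Gaussian approximation.

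Section \ref{sec:results} defines the measures of loss and states the two theorems. In
section \ref{sec:complete} the sample is completed by means of a smooth estimate, which
gives the upper bound for the insufficiency. The reconstruction that gives the upper
bound for the deficiency is described in section \ref{sec:fold}. The lower bounds are
derived in section \ref{sec:lower}, and two technical lemmas are proved in the appendix.

\section{Measures of the information in the isotonic estimate}
\label{sec:results}

Let $X_1,\dots,X_n$ be a sample from a distribution function $F$ on $[0,\infty)$ with
density $f$. We take $a=1$. Since nothing is assumed beyond this point, the data are
$X=(\min(X_i,1))_{i\le n}$. We treat two models together. In the \emph{hazard model},
$\Phi(v)=-\log(1-v)$. In the \emph{density model}, $\Phi(v)=v$ and $F(1)=1$. In both,
$H=\Phi\circ F$ and $h=H'$, so that $h$ is the hazard or the density. The law of $X$ is
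denoted by $P_h$.

Put $N(t)=\#\{i:X_i<t\}$. The cusum diagram consists of the points
\begin{equation}\label{cusum}
(0,-\alpha_n),\qquad \bigl(X_i,\Phi(N(X_i)/n)\bigr),\ X_i<1,\qquad
\bigl(1,\Phi(N(1)/n)-\beta_n\bigr).
\end{equation}
Here $\alpha_n,\beta_n\ge0$ are known constants of order $O(n^{-2/3})$, possibly zero.
Let $\hat H_n$ be the greatest convex minorant of the diagram and $\hat h_n$ its left
derivative. In the hazard model, $\hat h_n$ is the penalized least squares estimator of
\cite{GJ11}. There we set $\Phi(1)=\log(2n)$, which only matters on an event of
exponentially small probability. In the density model with $\alpha_n=\beta_n=0$,
$\hat h_n$ is Grenander's estimator of an increasing density. The decreasing case
follows by reflection.

For $s>1$ and $k=\lceil s\rceil-1$, let $\|h\|_s$ be the sum of the supremum norms of
$h,\dots,h^{(k)}$ and the H\"older constant of order $s-k$ of $h^{(k)}$, all on $[0,1]$.
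Fix $C_0\ge3$ and define
\[
\HH_s=\{h:\ \|h\|_s\le C_0,\ \min h\ge1/C_0,\ \min h'\ge1/C_0\},
\]
with the extra condition $\int_0^1h=1$ in the density model. Let $h_0(t)=\frac12+t$, and
let $\HH_s^0$ be the subclass on which $h$ and $h'$ agree with $h_0$ and $h_0'$ at $0$
and $1$. On $\HH_s$ the density $f$ is bounded away from zero and $\|f\|_s$ is bounded.
Positive constants $c,C$ and all $O$-terms depend only on $s$, $C_0$ and the bound on
$n^{2/3}(\alpha_n+\beta_n)$. Throughout, $n$ is sufficiently large.

Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$. For a class $\HH$, the deficiency, the insufficiency
and the posterior loss of $\hat h_n$ are
\begin{align*}
\delta_n(\HH)&=\inf_K\sup_{h\in\HH}\bigl\|E_hK(\cdot\mid\hat h_n)-P_h\bigr\|,\\
\iota_n(\HH)&=\inf_K\sup_{h\in\HH}E_h\bigl\|K(\cdot\mid\hat h_n)-P_h(\cdot\mid\hat h_n)\bigr\|,\\
\kappa_n(\HH)&=\sup_\Pi E\bigl\|\Pi(\cdot\mid\hat h_n)-\Pi(\cdot\mid X)\bigr\|.
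\end{align*}
The infima are over Markov kernels into the sample space. The supremum is over priors on
$\HH$, and the last expectation is under the joint law of $h$ and $X$. Define
\[
\gamma_s=\begin{cases}0,&1<s\le3/2,\\[2pt] \dfrac{2s-3}{6},&3/2\le s\le2,\\[8pt]
\dfrac{8s-11}{12s+6},&s\ge2,\end{cases}
\qquad\qquad \gamma_s'=\max\Bigl\{0,\frac{4s-7}{12s+6}\Bigr\}.
\]

\begin{thm}\label{th:def}
Let $s>1$. In both models, for all sufficiently large $n$:
\begin{enumerate}
\item[(i)] $\delta_n(\HH_s)\ge\delta_n(\HH_s^0)\ge c\,n^{-\gamma_s}$ if $s\le2$. If $s>2$,
the same holds with $c\,n^{-\gamma_s}(\log n)^{-1/2}$ on the right.
\item[(ii)] $\delta_n(\HH_s)\le n^{-\gamma_s}(\log n)^{30}$ if $s\le5/2$. If $s>5/2$, then
$\delta_n(\HH_s)\le n^{-(s-1)/(2s+1)}(\log n)^{30}$.
\item[(iii)] $\delta_n(\HH_s^0)\le n^{-\gamma_s}(\log n)^{30}$ for every $s$.
\end{enumerate}
\end{thm}

\begin{thm}\label{th:post}
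Let $s>1$ and let $\HH$ be $\HH_s$ or $\HH_s^0$. In both models, for all sufficiently
large $n$,
\[
c\,n^{-\gamma_s'}\le\kappa_n(\HH)\le2\iota_n(\HH)\le n^{-\gamma_s'}(\log n)^{30}.
\]
In particular, the posteriors given $\hat h_n$ and given $X$ merge, uniformly over priors
on $\HH$, if and only if $s>7/4$.
\end{thm}

\begin{remark}
The exponent $\gamma_s$ changes form at $s=2$ because the hardest perturbations change.
For $s<2$ they have the width $n^{-1/3}$ of a step of $\hat h_n$. For $s>2$ they have the
width $n^{-1/(2s+1)}$ of an optimal bandwidth. Perturbations of the second kind determine
the posterior loss for every $s$.
\end{remark}

\begin{remark}
For $s>5/2$ our bounds for $\delta_n(\HH_s)$ do not match, and we leave its order open.
The proof shows that the excess in the upper bound comes entirely from estimating $f'/f$
at the two endpoints. We have not tried to optimize the power of the logarithm.
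\end{remark}

\section{Completing the sample with a smooth estimate}
\label{sec:complete}

We use the following scales:
\begin{gather*}
w=n^{-1/3}\log n,\qquad D=n^{1/3}(\log n)^3,\qquad b=1/\lceil n^{1/(2s+1)}\rceil,\\
m=\lfloor n^{1/3}(\log n)^{-8}\rfloor,\qquad \ell=1/m,\qquad L=4D\ell\asymp(\log n)^{11}.
\end{gather*}
Put $t_k=k\ell$ and call $I_k=[t_{k-1},t_k)$ the $k$th \emph{cell}. For $k\ge2$, form a
diagram on $[t_{k-1},1]$ from the point $(t_{k-1},\Phi(N(t_{k-1})/n))$ and the points of
(\ref{cusum}) to its right. For $k=1$ use (\ref{cusum}) itself. Let $T_k$ be the list of
pairs $(x,N(x))$, where $x$ runs through the abscissae of the vertices of the convex
minorant of this diagram, endpoints included. Since
$\hat H_n(t)=-\alpha_n+\int_0^t\hat h_n$, the statistics $T_1$ and $\hat h_n$ determine
each other.

A \emph{block} of $T_k$ is an open interval between consecutive vertices. Its
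\emph{configuration} is the ordered list of the observations in it. Given $N(1)$, the
ordered observations in $[0,1)$ have a density proportional to $\prod f(x_i)$. Fixing
$T_k$ fixes the ranks and positions of the vertices. The only restriction on the other
points in $(t_{k-1},1)$ is that they lie on or above the minorant, and this restriction
acts on each block separately. Hence:
\begin{quote}
Given $T_k$ and the observations in $[0,t_{k-1})$, the configurations in the blocks are
independent. Each has density proportional to $\prod f(x_i)$ on a set determined by $T_k$.
\end{quote}

The next two lemmas are of a standard type and are proved in the appendix.

\begin{lemma}\label{lem:G}
There is an event $G$, with $P_h(G)\ge1-n^{-5}$ for all $h\in\HH_s$, on which
\begin{equation}\label{G}
\bigl|N(t')-N(t)-n\{F(t')-F(t)\}\bigr|\le C\sqrt{n\max(t'-t,w)\log n},\quad 0\le t<t'\le1.
\end{equation}
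On $G$, every block of every $T_k$ has length at most $w$, and on each block $N$ is within
$D$ of its chord.
\end{lemma}

With a sufficiently large constant $C$, put
\[
e_1=Cb^{s-1}\sqrt{\log n},\qquad
e_2=C\sqrt{\log n}\cdot\begin{cases}\ell^{s-1},&s\le2,\\ \ell\,b^{s-2},&s>2.\end{cases}
\]
Let $e_0=e_1$ when the class is $\HH_s$, and $e_0=e_2$ when it is $\HH_s^0$. We have
$e_1^2\le e_2$ and $\ell e_1\le e_2$, and both $e_1$ and $e_2$ tend to zero at a polynomial
rate. Call a positive $C^1$ function $\hat f$ \emph{accurate} if $d=\log f-\log\hat f$
satisfies the following three conditions:
\begin{itemize}
\item $|d'|\le e_1$ on $[0,1]$;
\item $|d'(t)-d'(t')|\le e_2$ whenever $|t-t'|\le2\ell$;
\item $|d'|\le e_0$ within distance $2\ell$ of the endpoints.
\end{itemize}

\begin{lemma}\label{lem:pilot}
For each of the two classes there is a map $\hat F\mapsto\hat f$ into the positive $C^1$
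functions such that $\hat f$ is accurate whenever (\ref{G}) holds and
$\sup|\hat F-N/n|\le C\ell^2$.
\end{lemma}

Consider a group of blocks of $T_k$, contained in an interval of length $2\ell$. Let $Q$ be
the conditional law of their joint configuration $z=(x_i)$. Let $\CC$ be the set of
admissible configurations for which $N$ is within $D$ of its chord on each block, and
suppose that $\CC$ has positive Lebesgue measure. Write $Q^\circ=Q(\cdot\mid\CC)$. Let
$\hat Q$ be the law on $\CC$ with density proportional to $\prod\hat f(x_i)$, and put
\[
Z(z)=\sum x_i-E_{\hat Q}\sum x_i .
\]
The following lemma says that the missing configuration essentially carries information
about a single number, the local slope of $\log f$.

\begin{lemma}\label{lem:tilt}
On $\CC$ we have $|Z|\le L$. If $\hat f$ is accurate and $t$ is a point of the interval,
then, uniformly on $\CC$,
\[
\frac{dQ^\circ}{d\hat Q}=1+O(Le_1)\qquad\mbox{and}\qquad
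\frac{dQ^\circ}{d\hat Q}=1+d'(t)Z+O(L^2e_2).
\]
\end{lemma}

\begin{proof}
Let $z$ and $\tilde z$ be configurations in $\CC$, with counting functions $N$ and
$\tilde N$. These agree at the ends of each block. For $g\in C^1$, integration by parts
over the blocks gives
\begin{equation}\label{parts}
\Bigl|\sum g(x_i)-\sum g(\tilde x_i)\Bigr|=\Bigl|\int g'\,(N-\tilde N)\Bigr|\le L\sup|g'|,
\end{equation}
with the supremum taken over the interval. The choice $g(x)=x$ gives $|Z|\le L$.

Put $Y=\sum d(x_i)-E_{\hat Q}\sum d(x_i)$, so that $dQ^\circ/d\hat Q=e^Y/E_{\hat Q}e^Y$.
Applying (\ref{parts}) to $d$ and to $x\mapsto d(x)-d'(t)x$ gives $|Y|\le Le_1$ and
$|Y-d'(t)Z|\le Le_2$. Since $E_{\hat Q}Y=0$, we have $dQ^\circ/d\hat Q=1+Y+O(L^2e_1^2)$.
Both statements follow, because $e_1^2\le e_2$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{th:post}]
Let $\hat F$ be the linear interpolation of $N/n$ between the vertices of $T_1$, and
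compute $\hat f$ from Lemma \ref{lem:pilot}. On $G$ this estimate is accurate. Group the
blocks of $T_1$ according to the cell in which they begin. Fill the $m$ groups
independently from the laws $\hat Q$, and put the resulting sample in random order. If a
block is longer than $w$ or some $\CC$ is a null set, use any sample.

If the blocks are short and $\hat f$ is accurate, Lemma \ref{lem:tilt} bounds the
Kullback--Leibler divergence of $Q^\circ$ from $\hat Q$ by $CL^2e_1^2$ in each group. The
expected distance between the product of the laws $Q$ and that of the laws $Q^\circ$ is at
most $P_h(G^c)$. Pinsker's inequality now gives
\[
\iota_n\le CL\sqrt m\,e_1+2n^{-5}\le n^{1/6-(s-1)/(2s+1)}(\log n)^{8}.
\]
The exponent equals $-(4s-7)/(12s+6)$. For $s\le7/4$ we simply use $\iota_n\le1$.

It remains to show that $\kappa_n\le2\iota_n$. Let $P_\Pi$ be the marginal law of $X$ under
a prior $\Pi$. Then
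\[
E\|\Pi(\cdot\mid X)-\Pi(\cdot\mid\hat h_n)\|
=E\|P_h(\cdot\mid\hat h_n)-P_\Pi(\cdot\mid\hat h_n)\|.
\]
Indeed, both sides equal the distance between the law of $(h,X)$ and the law that makes
$h$ and $X$ conditionally independent given $\hat h_n$. Now $P_\Pi(\cdot\mid\hat h_n)$ is
the posterior average of $P_h(\cdot\mid\hat h_n)$. By convexity, its expected distance to
any kernel $K$ is at most that of $P_h(\cdot\mid\hat h_n)$. The triangle inequality
completes the proof.
\end{proof}

\section{Reconstructing the sample by folding}
\label{sec:fold}

The completion just described makes an error of order $e_1$ in each cell, apart from
logarithmic factors. This error could be removed to first order if we had an independent
and nearly unbiased estimate of $d'$. We obtain one from the cells that have already been
filled. To make it independent of what is kept, we afterwards erase the part of those
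cells from which it was computed.

Mark each observation in $[0,1)$ \emph{left} or \emph{right} by a fair coin. For
$1\le j<m$, \emph{pool} $j$ consists of the right-marked observations in $I_j$ and the
left-marked observations in $I_{j+1}$. Write an observation in this pool as $y+\xi\ell$,
with \emph{folded position} $y\in I_j$ and \emph{label} $\xi\in\{0,1\}$. Given $y$, the
label equals one with probability
\[
\pi(y)=\frac{f(y+\ell)}{f(y)+f(y+\ell)} .
\]
Let $\hat\pi$ be the same expression with $\hat f$ in place of $f$. The log odds of $\pi$
and $\hat\pi$ differ by $d(y+\ell)-d(y)$. Hence, for accurate $\hat f$,
\begin{equation}\label{logit}
\pi-\hat\pi=\hat\pi(1-\hat\pi)\{d(y+\ell)-d(y)\}+O(\ell^2e_1^2).
\end{equation}
The same holds with $\pi(1-\pi)$ in place of $\hat\pi(1-\hat\pi)$.

The \emph{folded sample} $W$ is the unordered marked sample with all labels erased. Thus
it records the folded positions in each pool, the left-marked observations in $I_1$, the
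right-marked observations in $I_m$, and $N(1)$. We pass from $\hat h_n$ to $W$, and then
from $W$ to $X$. Put
\[
\varepsilon_n=\sqrt m\,e_2+e_0 .
\]

\begin{lemma}\label{lem:fold}
There is a kernel which, applied to $\hat h_n$, has an output whose law is within
$CL^2\varepsilon_n+n^{-1}$ of the law of $W$, uniformly over the class.
\end{lemma}

\begin{proof}
\emph{Step 1: the states.} For $1\le k\le m+1$, let $S_k$ consist of $T_k$ and the marked
observations in $[0,t_{k-1})$, with the labels of pools $1,\dots,k-3$ erased. Here
$T_{m+1}$ is the single pair $(1,N(1))$. Let $S_k^-$ be the same object with the labels of
pool $k-2$ erased as well, and $S_k^-=S_k$ for $k\le2$. Then $S_1=T_1$, and $W$ is a
function of $S_{m+1}$.

Let $z_k$ be the configuration in the blocks of $T_k$ that begin in $I_k$. The pair
$(T_k,z_k)$ determines the observations in $I_k$. It also determines $T_{k+1}$, because an
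observation inside a later block lies on or above a chord of the new diagram and cannot
be a vertex. So $S_{k+1}$ is a function of $S_k^-$, $z_k$ and the marks in $I_k$.

Given $N(t_{k-1})$, the observations before $t_{k-1}$ form an i.i.d.\ sample, independent
of the later observations. The statistic $T_k$ depends on them only through their number.
Consequently, under the true law and given $S_k^-$:
\begin{itemize}
\item the labels of pool $k-2$ are independent, with success probabilities $\pi(y_i)$;
\item $z_k$ has the law $Q$ of section \ref{sec:complete}.
\end{itemize}

\emph{Step 2: a smooth estimate from $S_k^-$.} Add to $G$ the requirement that the number
of left-marked observations in each $I_j$ is within $C\sqrt{n\ell\log n}$ of
$\frac n2\int_{I_j}f$. By Bernstein's inequality the new event, still called $G$, has
probability at least $1-n^{-4}$. On it, every pool has at least $cn\ell$ members.

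For $0\le j\le k-2$, the state $S_k^-$ determines $N(t_j)$ plus the number of left-marked
observations in $I_{j+1}$. On $G$ this sum equals $N(t_j+\ell/2)+O(n\ell^2)$. The state
also gives $N$ at $0$ and at the vertices of $T_k$. Linear interpolation of these values
yields a function $\hat F$ with $\sup|\hat F-N/n|\le C\ell^2$ on $G$. Lemma
\ref{lem:pilot} therefore provides an estimate $\hat f$, depending only on $S_k^-$, which
is accurate on $G$.

\emph{Step 3: the kernel.} For $k\ge3$, let $(y_i,\xi_i)$, $i\le M$, be the members of pool
$k-2$, and put
\[
\eta=\frac1M\sum_{i=1}^M\frac{\xi_i-\hat\pi(y_i)}{\ell\,\hat\pi(y_i)\{1-\hat\pi(y_i)\}} .
\]
Let $\tilde\eta$ be the projection of $\eta$ onto $[-1/(2L),1/(2L)]$. For $k\le2$ put
$\tilde\eta=0$. Given $S_k$, we draw $z_k$ from
\begin{equation}\label{K}
K_k(dz)=\{1+\tilde\eta Z(z)\}\,\hat Q(dz).
\end{equation}
This is a probability measure, and $K_k\ge\hat Q/2$. If a block is longer than $w$, if
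$\CC$ is null, or if $k\ge3$ and the pool is empty, we take any admissible configuration.
We then toss new coins for the marks and form $S_{k+1}$. Starting from $T_1$ and repeating
this $m$ times defines the kernel of the lemma.

\emph{Step 4: the average of $K_k$.} Call $S_k^-$ \emph{regular} if the blocks of $T_k$ have
length at most $w$, $\hat f$ is accurate, $Q(\CC)\ge1-n^{-2}$, and $M\ge cn\ell$ in case
$k\ge3$. By Markov's inequality, $S_k^-$ is regular with true probability at least
$1-2n^{-2}$.

Fix a regular $S_k^-$, and let $\bar K_k$ be the average of $K_k$ over independent labels
with success probabilities $\pi(y_i)$. For $k\ge3$, (\ref{logit}) gives
$E\eta=d'(t_{k-1})+O(e_2)$. In particular, $|E\eta|\le1/(4L)$. The terms of $\eta$ are
bounded by $C/\ell$, so Hoeffding's inequality gives
\[
P(\tilde\eta\ne\eta)\le2\exp(-cn\ell^3/L^2)\le2\exp\{-c(\log n)^2\}.
\]
Hence also $E\tilde\eta=d'(t_{k-1})+O(e_2)$. Lemma \ref{lem:tilt} now shows that
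\begin{equation}\label{avg}
|Q^\circ-\bar K_k|\le a_k\hat Q,\qquad
a_k=\begin{cases}CL^2e_2,&k\ge3,\\ CL^2(e_0+e_2),&k\le2.\end{cases}
\end{equation}

\emph{Step 5: adding the errors in squares.} We compare the algorithm with an auxiliary
chain, which depends on $h$. It starts from the same $T_1$, but draws $z_k$ from
\[
K_k^\circ=K_k+Q^\circ-\bar K_k
\]
if $S_k^-$ is regular, and from $K_k$ otherwise. Since $K_k\ge\hat Q/2$ and $a_k\le1/2$,
$K_k^\circ$ is a probability measure. By (\ref{avg}), its $\chi^2$-divergence from $K_k$ is
at most $2a_k^2$, for every value of $S_k$. The chain rule for Kullback--Leibler divergence
and Pinsker's inequality show that the laws of the two chains differ by at most
$(\sum_ka_k^2)^{1/2}\le CL^2\varepsilon_n$.

Now suppose that $S_k$ has its true law, and make one step of the auxiliary chain. Given a
regular $S_k^-$, averaging $K_k^\circ$ over the labels gives exactly $Q^\circ$, and
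$\|Q^\circ-Q\|\le n^{-2}$. The state $S_{k+1}$ depends on those labels only through $z_k$.
Its law is therefore within $3n^{-2}$ of the true one. Kernels contract total variation,
so after $m$ steps the law of $S_{m+1}$ in the auxiliary chain is within
$3mn^{-2}\le n^{-1}$ of the true law.
\end{proof}

It remains to undo the folding. We draw new labels from a smooth estimate. The errors in
neighboring pools then nearly cancel.

\begin{lemma}\label{lem:unfold}
There is a kernel which, applied to $W$, has an output whose law is within
$CL^2\varepsilon_n+n^{-1}$ of $P_h$, uniformly over the class.
\end{lemma}

\begin{proof}
In random order, the folded observations, including the censored ones, are i.i.d. First
let $\hat f$ be a fixed accurate function. Give each pooled observation a new label, equal
to one with probability $\hat\pi(y)$, and discard the marks. The result is an i.i.d.\
sample with the correct mass at $1$ and with density
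\[
\tilde f(x)=f(x)+\varphi(x-\ell)-\varphi(x)
\]
on $[0,1)$. Here
\[
\varphi(y)=\tfrac12\{f(y)+f(y+\ell)\}\{\hat\pi(y)-\pi(y)\},\qquad 0\le y<1-\ell,
\]
and $\varphi=0$ elsewhere. By (\ref{logit}),
\[
\varphi(y)=-A(y)\{d(y+\ell)-d(y)\}+O(\ell^2e_1^2),\qquad
A(y)=\frac{f(y)f(y+\ell)}{2\{f(y)+f(y+\ell)\}} .
\]
The function $A$ is bounded and Lipschitz. Thus
$|\tilde f-f|\le C(\ell e_2+\ell^2e_1)\le C\ell e_2$ on $[\ell,1-\ell)$. On the two outer
cells, $|\tilde f-f|\le C\ell e_0$. It follows that
\[
n\int_0^1\frac{(\tilde f-f)^2}{f}\le Cn\ell^3(me_2^2+e_0^2)\le CL^4\varepsilon_n^2 .
\]
For any sample size up to $n$, the new sample is therefore within $CL^2\varepsilon_n$ in
total variation of a true sample.

To obtain $\hat f$, split the folded observations at random into two halves. The pool
sizes of the second half give a function $\hat F$ as in Step 2 above. Lemma
\ref{lem:pilot}, applied to this half and with larger constants, gives an $\hat f$ that is
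accurate with probability $1-O(n^{-4})$. Use it to unfold the first half. Up to the error
just computed, we now have a true sample together with an independent folded sample.
Compute a new $\hat f$ from the former and use it to unfold the latter.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:def}(ii) and (iii)]
For $s\le3/2$ there is nothing to prove. For $s>3/2$, the two lemmas give
$\delta_n\le CL^2\varepsilon_n+2n^{-1}$. We have $L^2\asymp(\log n)^{22}$ and
\[
\sqrt m\,e_2\le Cn^{-\gamma_s}(\log n)^{9/2},\qquad e_1\le Cn^{-(s-1)/(2s+1)}(\log n)^{1/2}.
\]
For $\HH_s^0$ we have $e_0=e_2$, which proves (iii). For $\HH_s$ we have $e_0=e_1$. Since
$(s-1)/(2s+1)\ge\gamma_s$ exactly when $s\le5/2$, this proves (ii).
\end{proof}

\section{Lower bounds, based on reflection}
\label{sec:lower}

We show that about $n^{1/3}$ short stretches of the sample can be reflected without
changing $\hat h_n$. Each of them hides one bit, which carries information about the slope
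of $f$.

Let $\ell_0=1/(3\lceil n^{1/3}/3\rceil)$ and $\nu=\sqrt{n\ell_0}$. Then $\nu\ell_0\to1$ and
$\nu/n\sim\ell_0^2$. Divide $[0,1]$ into triples of cells of length $\ell_0$. For the triple
that starts at $t$, define
\[
y(v)=\nu^{-1}\Bigl[N(t+v\ell_0)-N(t)-\frac v3\{N(t+3\ell_0)-N(t)\}\Bigr],\qquad0\le v\le3.
\]
Let $x\mapsto x^*$ be the reflection of the middle cell about its center. Let $y^*$ be the
function $y$ after the observations in this cell have been reflected, and put
$\zeta=\frac12\sum(x_i-x_i^*)$, with the sum over the middle cell. For a constant
$\theta\ge12$, call the middle cell \emph{hidden} if
\begin{enumerate}
\item[(a)] $\theta\le y\le2\theta$ and $\theta\le y^*\le2\theta$ on $[1,2]$;
\item[(b)] $|\zeta|\ge1$;
\item[(c)] the triple contains at most $4C_0n\ell_0$ observations and, in the hazard model,
$N(1)/n\le1-e^{-C_0}/2$.
\end{enumerate}
The \emph{orientation} of a hidden cell is the sign of $\zeta$. Reflecting a hidden cell
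reverses its orientation, preserves Lebesgue measure, and does not change which cells are
hidden. Let $U$ be the ordered sample, observed only up to such reflections.

Given $U$, the orientations are independent. The log odds of a positive orientation is
$\sum\{\log f(x_i)-\log f(x_i^*)\}$, evaluated at the version with $\zeta>0$. As in
(\ref{parts}), condition (a) gives, for any $g\in C^1$,
\begin{equation}\label{refl}
\Bigl|\sum\{g(x_i)-g(x_i^*)\}\Bigr|\le\theta\nu\ell_0\sup|g'|\le C\sup|g'|,
\end{equation}
with the supremum taken over the cell. In particular, the log odds are bounded.

\begin{lemma}\label{lem:hide}
If $\theta$ is large enough, $\hat h_n$ is a function of $U$. Moreover, there is a $p>0$ such
that each middle cell is hidden with probability at least $p$, for all $h\in\HH_s$.
\end{lemma}

\begin{proof}
Let $\bar N$ be the chord of $N$ over a triple whose middle cell is hidden. Since
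$\Phi'\ge1$, (a) gives $\Phi(N/n)\ge\Phi(\bar N/n)+\theta\nu/n$ on the middle cell. By (c),
$\Phi(\bar N/n)$ is within $C\ell_0^2$ of the chord of $\Phi(N/n)$ over the triple, with $C$
independent of $\theta$. For large $\theta$, the points of the diagram in the middle cell
therefore lie strictly above this chord. The chord lies above $\hat H_n$, because
$\hat H_n$ is convex and $\hat H_n\le\Phi(N/n)$. So, whatever the orientations, $\hat H_n$
is the minorant of the points outside the hidden cells. These points are determined by $U$.

For the second statement, take any sequence of functions $h\in\HH_s$ and of triples. Along a
subsequence, $f(t)$ and $f'(t)$ converge, the former to a positive limit. Then $y$
converges in law, for the supremum norm, to a positive multiple of a Brownian bridge on
$[0,3]$ plus a multiple of $v(v-3)$. The support of this limit contains every continuous
function vanishing at $0$ and $3$. Choose such a function that equals
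$\theta\{3/2+(v-1)(2-v)\}$ on $[1,2]$. Apart from the convention at jumps,
\[
y^*(v)=y(1)+y(2)-y(3-v),\qquad
\zeta=-\nu\ell_0\int_1^2\Bigl\{y(v)-\frac{y(1)+y(2)}2\Bigr\}dv .
\]
Hence (a) and (b) hold whenever $y$ is in a small neighborhood of the chosen function.
Condition (c) has probability tending to one. The probability of being hidden thus has a
positive lower limit along the subsequence, which proves the uniform bound.
\end{proof}

We now define two priors. Let $f_0$ be the density corresponding to $h_0$. Fix a smooth
function $\psi$ with compact support in $(0,3)$, with $\int\psi=0$ and $\psi'=1$ on $[1,2]$.
For a positive integer $q$, put $\ell_1=q\ell_0$, $J=\lfloor1/(3\ell_1)\rfloor$ and
\[
g_j(t)=\epsilon\,\ell_1^s\,\psi(t/\ell_1-3j),\qquad0\le j<J .
\]
\begin{itemize}
\item \emph{Prior A}, for $s\ge3/2$: $q=1$ and $f=f_0+\omega\sum_jg_j$, with one random sign
$\omega$.
\item \emph{Prior B}, for $s>1$: $\ell_1\asymp n^{-1/(2s+1)}$ and $f=f_0+\sum_j\omega_jg_j$,
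with independent random signs $\omega_j$.
\end{itemize}
The signs are symmetric. In both cases $\|f-f_0\|_s\le C\epsilon$, and the values of $F$, $f$
and $f'$ at the endpoints are unchanged. So both priors live on $\HH_s^0$ if $\epsilon$ is
small.

Under prior B, the likelihood factorizes over the intervals $[3j\ell_1,3(j+1)\ell_1)$, which
are unions of triples. Hence the posteriors given $X$ and given $U$ are product measures.
Also, given $U$, the signs and orientations belonging to different intervals are
independent.

Consider one sign $\omega$ under either prior, and let $g$ be the function that it
multiplies. Put
\[
\mu=E(\omega\mid X),\quad\mu'=E(\omega\mid U),\quad\Delta=\mu-\mu',\quad
\sigma^2=n\int g^2,\quad\rho=\sigma^2/q^2 .
\]
Under both priors $\sigma\le C\epsilon$.

\begin{lemma}\label{lem:means}
If $\epsilon$ is small enough, then
\[
E\mu^4\le C\sigma^4,\qquad E(\Delta^4\mid U)\le C\rho^2,\qquad E\Delta^2\ge c\rho .
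\]
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $\epsilon$. Let
$\phi=\log\{(f_0+g)/(f_0-g)\}$, with $\phi=0$ outside $[0,1)$. Then
$\mu=\tanh\{\frac12\sum_i\phi(X_i)\}$. Given the signs, the terms $\phi(X_i)$ are i.i.d. They
are bounded by $C\sigma$, and their mean and second moment are $O(\sigma^2/n)$. This gives
the first bound.

Put $\tau=\epsilon\ell_1^{s-1}$. The number of middle cells that meet the support of $g$ is at
most $C\rho/\tau^2$. At least $c\rho/\tau^2$ of them lie in intervals on which $g'=\tau$, and
we call these \emph{linear}. Let $R_+$ and $R_-$ be the laws, given $U$ and $\omega=\pm1$, of
the orientations of the hidden cells that meet the support. Both are product laws with
bounded log odds.

In each cell the two log odds differ by $\sum\{\phi(x_i)-\phi(x_i^*)\}$. By (\ref{refl}), this
is $O(\tau)$. On a linear cell with center $x$ we have $\phi'=2\tau/f_0(x)+O(\tau\ell_1)$. By
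(\ref{refl}) again, the difference is then $4\tau\zeta/f_0(x)+O(\tau\ell_1)$. By (b), its
absolute value is at least $c\tau$.

The function $\tanh$ is Lipschitz, so $|\Delta|\le\frac12|\log(dR_+/dR_-)|$. Under either
$R_+$ or $R_-$, this logarithm is a sum of at most $C\rho/\tau^2$ independent terms. They are
bounded by $C\tau$ and have means $O(\tau^2)$. Since $\rho\le C$, the second bound follows.

For the third bound, let $\bar R=\frac12(1+\mu')R_++\frac12(1-\mu')R_-$. By Bayes' formula,
\begin{align*}
E(\Delta^2\mid U)&=\frac{(1-\mu'^2)^2}4\int\frac{(dR_+-dR_-)^2}{d\bar R}\\
&\ge\frac{(1-\mu'^2)^2}4\int\bigl(\sqrt{dR_+}-\sqrt{dR_-}\bigr)^2 .
\end{align*}
Let $\Xi$ be the number of hidden linear cells. Hellinger affinities multiply and
$\tau^2\Xi\le C$, so the last integral is at least $c\tau^2\Xi$. Furthermore,
$P(|\mu'|>1/2)\le16E\mu^4\le C\epsilon^4$, which is at most $p/2$ for small $\epsilon$. By
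Lemma \ref{lem:hide},
\[
E\bigl[\Xi\,1\{|\mu'|\le1/2\}\bigr]\ge c\rho\tau^{-2}\,p/2 .
\]
This proves the third bound.
\end{proof}

From now on $\epsilon$ is fixed.

\begin{proof}[Proof of Theorem \ref{th:def}(i)]
Suppose that a kernel has error at most $\delta$ on $\HH_s^0$. Applying a decision rule to its
output gives a randomized rule based on $\hat h_n$, and hence on $U$.

\emph{The case $3/2\le s\le2$.} Use prior A, for which $\rho=\sigma^2$ and
$\sigma\asymp n^{-(2s-3)/6}$. Give an action $u\in[-1,1]$ the reward $2\omega u-u^2$. No rule
based on $U$ has expected reward above $E\mu'^2=E\mu^2-E\Delta^2$. For a constant $B$, the
rule $u=\mu1\{|\mu|\le B\sigma\}$ has expected reward at least $E\mu^2-C\sigma^2/B^2$, by
Lemma \ref{lem:means}. Its reward is bounded in absolute value by $3B\sigma$. Applying it to
the output of the kernel, we find
\[
6B\sigma\delta\ge E\Delta^2-C\sigma^2/B^2\ge(c-C/B^2)\sigma^2 .
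\]
For large $B$ this gives $\delta\ge c\sigma$.

\emph{The case $s<3/2$.} Prior A for smoothness $3/2$ also lives on $\HH_s^0$ if $\epsilon$ is
small. The preceding argument gives $\delta\ge c$.

\emph{The case $s>2$.} Use prior B. Then $J\asymp1/\ell_1$, $\rho\asymp(\ell_0/\ell_1)^2$ and
$\sqrt J\rho\asymp n^{-\gamma_s}$. Put $\lambda=(J\log n)^{-1/2}$, and give an action
$u\in[-1,1]^J$ the positive reward
\[
R(\omega,u)=\prod_j\{1+\lambda(2\omega_ju_j-u_j^2)\}.
\]
The posterior given $U$ is a product. So any rule based on $U$ has expected reward at most
$EV'$, where $V'=\prod_j(1+\lambda\mu_j'^2)$. Let $R^*$ be the reward of the rule
$u_j=\mu_j$, and put $v_j=E(\Delta_j^2\mid U)\le C\rho$. By conditional independence,
\[
V:=E(R^*\mid U)=\prod_j(1+\lambda\mu_j'^2+\lambda v_j).
\]
Thus $V'\le V\exp(-\frac12\lambda\sum v_j)$. Since $\lambda J\rho\to0$, we obtain
\begin{equation}\label{gain}
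V-V'\ge\tfrac14V\lambda\sum_jv_j .
\end{equation}

We next show that $R^*$ is concentrated. Given the signs, changing one observation changes
$\log R^*$ by at most $C\lambda\ell_1^s$, and $n\ell_1^{2s}\le CJ$. Also,
$E(\log R^*\mid\omega)$ is a sum of $J$ independent terms bounded by $C\lambda$. Put
$R_0=\exp(E\log R^*)$. The bounded differences inequality, applied to the observations and
then to the signs, gives
\[
E(R^*/R_0)^t\le\exp(Ct^2\lambda^2J)=\exp(Ct^2/\log n),\qquad t\in\mathbb R .
\]
Taking $|t|$ of order $\log n$, we find a constant $B$ such that
\[
P(R^*<R_0/B)\le1/n,\qquad E\bigl[R^*1\{R^*>BR_0\}\bigr]\le R_0/n .
\]
The first inequality implies that $V\ge R_0/(2B)$ with probability at least $1-2/n$. By
(\ref{gain}), the bound $v_j\le C\rho$ and Lemma \ref{lem:means},
\[
ER^*-EV'\ge cR_0\lambda J\rho .
\]
Now apply the rule $u_j=\mu_j$ to the output of the kernel. Using the bounded reward
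$\min(R,BR_0)$ for the comparison, we get
\[
EV'\ge ER^*-R_0/n-BR_0\delta .
\]
The last two displays give $\delta\ge c\lambda J\rho-C/n\ge c\,n^{-\gamma_s}(\log n)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:post}]
Let $\Pi$ be prior B. We have $\Pi(\cdot\mid U)=E\{\Pi(\cdot\mid X)\mid U\}$, and $\hat h_n$ is
a function of $U$. Convexity and the triangle inequality therefore give
\[
E\|\Pi(\cdot\mid X)-\Pi(\cdot\mid U)\|\le2E\|\Pi(\cdot\mid X)-\Pi(\cdot\mid\hat h_n)\|
\le2\kappa_n .
\]
The two posteriors on the left are product laws on $\{-1,1\}^J$, with means $(\mu_j)$ and
$(\mu_j')$. Put $r^2=\sum\Delta_j^2$. Their distance is at least $c\min(1,r)$. An inequality
of this kind is given in \cite{Kont25}, and we include a short proof.

Suppose $r>0$ and put $u_j=\Delta_j/\{r\max(1,r)\}$. Then $\sum u_j^2\le1$ and
$\sum u_j\Delta_j=\min(1,r)$. The characteristic function of the first law at $u$ is
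$\prod(\cos u_j+i\mu_j\sin u_j)$. It has modulus at least $\prod\cos u_j\ge c$ and argument
$\sum\arctan(\mu_j\tan u_j)$. The same holds for the second law, with $\mu_j'$ in place of
$\mu_j$. By the mean value theorem, the two arguments differ by $\min(1,r)$ times a factor
between $\sin1\cos1$ and $\tan1<\pi/2$. So the characteristic functions differ by at least
$c\min(1,r)$, which proves the claim.

Lemma \ref{lem:means} gives $Er^2\ge cJ\rho$ and $Er^4\le C(J\rho)^2$. By the Paley--Zygmund
inequality, $r^2\ge cJ\rho$ with probability at least $c$. Hence
$\kappa_n\ge c\min(1,\sqrt{J\rho})$. Finally,
\[
\sqrt{J\rho}\asymp\ell_0\ell_1^{-3/2}\asymp n^{-(4s-7)/(12s+6)} .\qedhere
\]
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:G}]
Let $G$ be the event that (\ref{G}) holds. Bernstein's inequality and a union bound give
(\ref{G}) for endpoints that are multiples of $1/n$, with probability at least $1-n^{-5}$.
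Monotonicity extends it to all endpoints, with a larger constant. On an interval of length
at most $w$, (\ref{G}) shows that $N$ is within $C(nw^2+\sqrt{nw\log n})\le D$ of its chord.

It remains to bound the lengths of the blocks, which is done as in the usual proofs of theKiefer--Wolfowitz theorem. Put $e=N/n-F$. Then
\[
\Phi(N/n)-H=e\int_0^1\Phi'(F+ve)\,dv .
\]
On $G$ we have $\sup|e|\le C\sqrt{\log n/n}$, and $\Phi'$ and $\Phi''$ are bounded on the
relevant range. So the increment of $\Phi(N/n)-H$ between $x_0$ and $x$ is at most
$C\sqrt{\max(|x-x_0|,w)\log n/n}$ in absolute value.

Suppose that a block of $T_k$ is longer than $w$. By (\ref{G}) there is an observation $x_0$
within $w/8$ of its center. For $|x-x_0|\ge w/4$,
\begin{align*}
&\Phi(N(x)/n)-\Phi(N(x_0)/n)-h(x_0)(x-x_0)\\
&\qquad\ge\frac{(x-x_0)^2}{2C_0}-C\sqrt{\frac{|x-x_0|\log n}n}\ge cw^2>\alpha_n+\beta_n .
\end{align*}
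Hence the supporting line of the diagram with slope $h(x_0)$ touches it only within $w/4$ of
$x_0$. Every supporting line contains a vertex. This puts a vertex inside the block, which
is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
Let $k=\lceil s\rceil$. For $0\le j\le1/b$, choose $k+1$ consecutive multiples of $b$ in
$[0,1]$ that include $jb$. Let $P_j$ be the polynomial of degree at most $k$ that interpolates
$\hat F$ at these points. Take a smooth partition of unity $(\chi_j)$ on $[0,1]$, with $\chi_j$
supported in $[(j-1)b,(j+1)b]$ and $|\chi_j^{(i)}|\le Cb^{-i}$ for $i\le2$. Put
$\hat f=\sum_j\chi_jP_j'$, and replace it by $1$ if it is not positive.

Fix $t$, and let $P$ be the Taylor polynomial of $F$ of degree $k$ at $t$. We have
$\sqrt{b/n}\asymp b^{s+1}$, and $\ell^2\le b^{s+1}$ because $s>1$. By (\ref{G}), within distance
$Cb$ of $t$ the function $\hat F-P$ therefore equals a constant plus
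$O(b^{s+1}\sqrt{\log n})$. Interpolation reproduces $P$. So, for the relevant $j$ and for
$1\le i\le3$,
\[
|(P_j-P)^{(i)}(t)|\le Cb^{s+1-i}\sqrt{\log n}.
\]
Since $\hat f-P'=\sum_j\chi_j(P_j-P)'$, it follows that
\begin{equation}\label{pil}
|\hat f^{(i)}(t)-P^{(i+1)}(t)|\le Cb^{s-i}\sqrt{\log n},\qquad i=0,1,2 .
\end{equation}

The cases $i=0,1$ show that $\hat f$ is bounded away from zero and that $|d'|\le e_1$. If
$s>2$, the case $i=2$ gives $|d''|\le Cb^{s-2}\sqrt{\log n}$, and hence the bound $e_2$. If
$s\le2$, then $P'''=0$, and (\ref{pil}) gives $|(\log\hat f)''|\le Cb^{s-2}\sqrt{\log n}$. In
this case $(\log f)'$ is H\"older of order $s-1$ and $\ell b^{s-2}\le\ell^{s-1}$, so the bound
$e_2$ holds again. This settles the class $\HH_s$.

On $\HH_s^0$ the values of $f'/f$ at $0$ and $1$ are known, since $f'/f$ equals $h'/h-h$ in the
hazard model and $h'/h$ in the density model. Thus $d'(0)$ and $d'(1)$ are known. Add to
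$\log\hat f$ a quadratic polynomial whose derivative takes these two values at the endpoints.
This changes $d'$ by at most $e_1$, and its increments over distance $2\ell$ by at most
$4\ell e_1\le4e_2$. The new $d'$ vanishes at both endpoints. After enlarging the constants,
$\hat f$ is accurate with $e_0=e_2$.
\end{proof}

\end{document}
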